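# A Short Proof of the Calculation Formula for Buffered Probability of Exceedance

Claude

*Autonomous unpublished manuscript*

**Abstract** Buffered Probability of Exceedance (bPOE) is defined by inverting the superquantile. Norton and Uryasev showed that it can be calculated by a one-dimensional minimization whose solutions form a quantile interval, and they based their theory of Buffered AUC on this result. We give a short, self-contained proof. The optimal value, the boundary cases, and the full set of minimizers are all read from one identity for the distribution function. The proof uses no continuity or strict monotonicity of the superquantile or of bPOE, and it imports no theorem on superquantile optimization. We also show that the last clause of the original statement can fail for distributions with atoms, and we determine exactly when it holds.

**Keywords** Buffered Probability of Exceedance · Superquantile · Conditional Value-at-Risk · Quantile · Buffered AUC

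## 1 Introduction

The probability that a random error exceeds a threshold says nothing about the size of the excess, and it is awkward to optimize. Buffered Probability of Exceedance (bPOE) is an alternative which reports the mass of the upper tail whose mean equals the threshold [8, 4]. Its usefulness in optimization comes from the formula

$$\bar p_z(X)=\inf_{\gamma<z}\frac{E[X-\gamma]^+}{z-\gamma}.$$

This formula, together with a description of where the infimum is attained, is Proposition 1 of Norton and Uryasev [5]. It is the central result of that paper, where it turns maximization of Buffered AUC into convex programming. The minimizers matter as well, since they determine the buffered ROC curve [5] and enter subgradient formulas for bPOE [12].

The formula has close relatives in probability. For thresholds between the mean and the essential supremum, it appears in [2, Section 4.3] as an expression for the tail of the Hardy–Littlewood transform. The shortest argument we know that links the infimum to the superquantile is the level-set argument of Pinelis [7, Theorem 2.3], and our first step uses his rearrangement. We also use two classical ideas. One is to study a ratio through its numerator minus a multiple of its denominator [3]. The other is to study superquantiles through the integrated distribution function [6, 9].

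Our contribution is a simpler proof of the complete statement. We keep the threshold fixed and integrate the distribution function starting from it. This produces one function whose sign gives the value of bPOE and whose slope gives the minimizers. As a result, no function has to be shown to be invertible.

Section 2 recalls the definitions. Section 3 proves the formula and compares the proof with earlier ones. Section 4 settles the clause of the original statement that fails in the presence of atoms.

## 2 Superquantiles and bPOE

Let $X$ be a real valued random variable with distribution function $F(t)=P(X\le t)$ and essential supremum $\sup X$. We write $E[X-\gamma]^+$ for the expectation of $\max\{X-\gamma,0\}$, and $I_A$ for the indicator of $A$. We assume only that $E[\max\{X,0\}]<\infty$, so $E[X]=-\infty$ is allowed. Without this assumption the ratio above is identically infinite.

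For $\alpha\in(0,1)$, the lower and upper quantiles are

$$q_\alpha(X)=\min\{t\mid F(t)\ge\alpha\},\qquad q^+_\alpha(X)=\inf\{t\mid F(t)>\alpha\}.$$

As in [5], the superquantile of a general distribution is defined by the expression of Rockafellar and Uryasev [10, 11],

$$\bar q_\alpha(X)=\inf_{\gamma\in\mathbb R}\left\{\gamma+\frac{E[X-\gamma]^+}{1-\alpha}\right\},\qquad \alpha\in[0,1),\tag{1}$$

with $\bar q_1(X)=\sup X$. For readers who prefer to define the superquantile as a tail mean, Appendix A derives the equivalence from the identity used in our proof.

**Definition 1** ([4, 5]). *For $z\in\mathbb R$, the (upper) bPOE is*

$$\bar p_z(X)=\begin{cases}\max\{1-\alpha\mid \alpha\in[0,1],\ \bar q_\alpha(X)\ge z\},& \text{if } z\le\sup X,\\ 0,&\text{otherwise.}\end{cases}$$

We will need the two elementary formulas

$$E[X-\gamma]^+=\int_\gamma^\infty(1-F(t))\,dt,\qquad E[z-X]^+=\int_{-\infty}^zF(t)\,dt.\tag{2}$$

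They follow by taking expectations in $[X-\gamma]^+=\int_\gamma^\infty I_{X>t}\,dt$ and $[z-X]^+=\int_{-\infty}^z I_{X\le t}\,dt$.

## 3 Calculating bPOE

### 3.1 The Formula and Its Minimizers

**Proposition 1.** *Fix $z\in\mathbb R$, and let $R(\gamma)=E[X-\gamma]^+/(z-\gamma)$ for $\gamma<z$. Then*

$$\bar p_z(X)=\inf_{\gamma<z}R(\gamma)=\begin{cases}\lim\limits_{\gamma\to-\infty}R(\gamma)=1,&\text{if } z\le E[X],\\[2pt] \min\limits_{\gamma<z}R(\gamma),&\text{if } E[X]<z<\sup X,\\[2pt] \lim\limits_{\gamma\to z^-}R(\gamma)=P(X=\sup X),&\text{if } z=\sup X,\\[2pt] \min\limits_{\gamma<z}R(\gamma)=0,&\text{if } z>\sup X.\end{cases}\tag{3}$$

*In the second case, $\alpha=1-\bar p_z(X)$ lies in $(0,1)$ and*

$$\operatorname*{argmin}_{\gamma<z}R(\gamma)=[q_\alpha(X),\,q_\alpha^+(X)].\tag{4}$$

*The left endpoint $\gamma^*=q_\alpha(X)$ satisfies*

$$P(X>\gamma^*)\le\bar p_z(X)\le P(X\ge\gamma^*).\tag{5}$$

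*In particular, $P(X>\gamma^*)=\bar p_z(X)$ if $X$ has no atom at $\gamma^*$.*

*Proof.* Put $p=\inf_{\gamma<z}R(\gamma)$ and $V=E[X-z]^+$. By (2), for all $\alpha\in[0,1)$ and $\gamma\in\mathbb R$,

$$D_\alpha(\gamma):=E[X-\gamma]^+-(1-\alpha)(z-\gamma)=V+\int_z^\gamma(F(t)-\alpha)\,dt.\tag{6}$$

Taking $\alpha=0$ and dividing by $z-\gamma>0$ gives

$$R(\gamma)=1+\frac{V-\int_\gamma^zF(t)\,dt}{z-\gamma}.\tag{7}$$

Since $F$ tends to $0$ at $-\infty$, $R$ tends to $1$ there. Hence $0\le p\le 1$.

**Step 1: The value.** For $\alpha\in[0,1)$,

$$\bar q_\alpha(X)\ge z\iff D_\alpha\ge0\text{ on }\mathbb R\iff 1-\alpha\le p.$$

For the first equivalence, divide $D_\alpha$ by $1-\alpha$ and use (1). For the second, note that $D_\alpha(\gamma)\ge0$ is automatic when $\gamma\ge z$, and divide by $z-\gamma$ when $\gamma<z$.

If $z\le\sup X$, the level $\alpha=1$ also qualifies in Definition 1, so the set being maximized is $[0,p]$. If $z>\sup X$, then $R(\sup X)=0$, which gives $p=0$ and the fourth line of (3). Either way, $\bar p_z(X)=p$.

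**Step 2: The boundary cases.** By (2), $V-\int_{-\infty}^zF(t)\,dt=E[X]-z$. So (7) shows that $p=1$ if and only if $z\le E[X]$, which gives the first line of (3).

If $z=\sup X$, then $V=0$, and (7) says that $R(\gamma)$ is the average of the nonincreasing function $1-F$ over $(\gamma,z)$. As $\gamma\uparrow z$, this average decreases to $1-F(z-)=P(X=\sup X)$. This is the third line.

**Step 3: The minimizers.** Let $E[X]<z<\sup X$, so that $p<1$ and $V>0$. The function $R$ is continuous and positive, with limit $1$ at $-\infty$ and limit $+\infty$ at $z$. It therefore attains its infimum, and $\alpha=1-p\in(0,1)$.

For $\gamma<z$ we have $D_\alpha(\gamma)=(z-\gamma)(R(\gamma)-p)$. Also $D_\alpha(z)=V>0$, and $D_\alpha(\gamma)\ge p(\gamma-z)>0$ for $\gamma>z$. Thus $D_\alpha$ has minimum value $0$, attained exactly at the minimizers of $R$.

The integrand $F-\alpha$ in (6) is negative to the left of $q_\alpha(X)$, zero strictly between $q_\alpha(X)$ and $q^+_\alpha(X)$, and positive to the right of $q_\alpha^+(X)$. So $D_\alpha$ is minimized exactly on $[q_\alpha(X),q^+_\alpha(X)]$, which proves (4). Finally, (5) restates $F(\gamma^*-)\le\alpha\le F(\gamma^*)$. □

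The proof has a simple picture. The number $V$ is the area between the graph of $F$ and height $1$, to the right of $z$. Lower a horizontal line from height $1$ until the area above the line and below the graph, to the left of $z$, also equals $V$. When $E[X]<z<\sup X$, the equation $D_\alpha(\gamma^*)=0$ says that the line has dropped by exactly $\bar p_z(X)$. The minimizers are the points where the line meets the graph, with jumps filled in.

### 3.2 Comparison with Earlier Proofs

The proof in [5] evaluates both sides of the formula separately in four cases. In the main case it replaces $\max\{1-\alpha\mid\bar q_\alpha(X)\ge z\}$ by $\min\{1-\alpha\mid\bar q_\alpha(X)\le z\}$. This exchange rests on the continuity and strict monotonicity of the superquantile in $\alpha$. The proof then passes through a constrained problem in $(\alpha,\gamma)$, and it takes the minimizers from [11, Theorem 10].

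Pinelis [7] starts from the infimum in (3), regards it as a function of the threshold, and shows that its generalized inverse is (1). He obtains the two-sided inverse relation in his Proposition 2.1, after establishing continuity, strict monotonicity, and the boundary values in his Proposition 1.2. The minimizers in (1) are the subject of a further argument.

The equivalence in our Step 1 is the contrapositive of the one in the proof of [7, Theorem 2.3], and we claim no saving on that line. The saving is in what surrounds it:

- At a fixed threshold, the equivalence already identifies the whole set in Definition 1. No regularity in $\alpha$ or in $z$ is needed, and no superquantile has to be evaluated in the boundary cases.
- The same function $D_\alpha$ supplies the rest of the proposition. At $\alpha=0$ it gives both limits and the criterion for $p<1$. At $\alpha=1-p$ it gives all the minimizers.
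- The classical description of the minimizers in (1) ([11, Theorem 10], see also [1, Proposition 4.2]) is not assumed. It reduces to the sign of $F-\alpha$ in (6).

## 4 The Effect of Atoms

In [5], the equality $P(X>\gamma^*)=\bar p_z(X)$ is stated with no condition on atoms. In that generality it is false, which is why Proposition 1 has (5) in its place.

For example, let $X$ equal $-3$ or $1$, each with probability $1/2$, and let $z=0$. Then $E[X]<z<\sup X$ and

$$R(\gamma)=\begin{cases}1+\dfrac1\gamma,&\text{if }\gamma\le-3,\\[8pt] \dfrac12-\dfrac1{2\gamma},&\text{if }-3\le\gamma<0.\end{cases}$$

The unique minimizer is $\gamma^*=-3$. Hence $\bar p_0(X)=2/3$, whereas $P(X>\gamma^*)=1/2$.

The next proposition identifies all the cases in which the original equality is true.

**Proposition 2.** *Let $E[X]<z<\sup X$, with $\alpha$ and $\gamma^*$ as in Proposition 1. Then $P(X>\gamma^*)=\bar p_z(X)$ if and only if $E[X\mid X>\gamma^*]=z$.*

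*Proof.* Write $X-\gamma^*=(z-\gamma^*)+(X-z)$ on the event $\{X>\gamma^*\}$. This gives

$$\bar p_z(X)=R(\gamma^*)=P(X>\gamma^*)+\frac{E[(X-z)I_{X>\gamma^*}]}{z-\gamma^*}.$$

The event has positive probability because $\gamma^*<z<\sup X$. So the last term vanishes exactly when $E[X\mid X>\gamma^*]=z$. □

The representation of Buffered AUC as an area in [5, Proposition 3] applies this equality to the ranking error, so it needs the same condition. The reduction of Buffered AUC maximization to convex programming uses only (3) and is unaffected.

## 5 Conclusion

The calculation formula for bPOE, with its boundary cases and its full set of minimizers, follows from identity (6) and the extreme value theorem. The argument covers every distribution with an integrable positive part. At the smallest minimizer, the ordinary probability of exceedance agrees with bPOE up to the mass of an atom at that point.

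## Appendix A: The Superquantile as a Tail Mean

Let $\alpha\in(0,1)$, put $q=q_\alpha(X)$, and fix any $z$. The objective in (1) equals $z+D_\alpha(\gamma)/(1-\alpha)$. Since $F-\alpha$ is negative to the left of $q$ and nonnegative to its right, (6) shows that $q$ is a minimizer. Therefore

$$\bar q_\alpha(X)=q+\frac{E[X-q]^+}{1-\alpha}=\frac{E[XI_{X>q}]+(F(q)-\alpha)\,q}{1-\alpha}.$$

The right side is the mean of the upper tail of mass $1-\alpha$, where an atom at $q$ contributes the mass $F(q)-\alpha$. For $\alpha=0$, the objective in (1) is $E[\max\{X,\gamma\}]$, which decreases to $E[X]$ as $\gamma\to-\infty$. Thus (1) agrees with the tail-mean definition of [11].
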